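# Optimal Proxies for Causal Transfer under Sensor-Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When demonstrations are recorded through a non-invertible sensor, the effect of the demonstrator's actions can in general only be approximated. Etesami and Geiger (2020) gave a proxy whose Kullback–Leibler error is at most a conditional mutual information, and hence at most the largest conditional entropy of the state given the recording.

We determine the best possible worst-case error for every known sensor, discrete or continuous. Over unrestricted outcome ranges, it equals the largest amount of information about the state that a variable independent of the recording can carry. We also strengthen the mutual-information bound: a second proxy satisfies it, and also has error at most $\log(1+d)$ for a finite sensor with a $d$-dimensional null space. We show that the optimal constant and the mutual-information bound cannot in general be attained by one proxy, and we quantify the trade-off. Finally, the optimal constant is approached from samples, and it bounds the regret of imitation when all three sensors differ.

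## 1 Introduction

**Motivation.** An agent trained from recordings often has to act on information that the recordings contain only in degraded form. Etesami and Geiger (2020), henceforth EG, formalized this as *sensor-shift*. Their main approximation result (their Proposition 2) bounds the error of an average-based proxy for the action-effect by the uncertainty that one recording leaves about the state. But the learner has a whole distribution of recordings, and much of that uncertainty can be removed by inversion. We ask exactly how much cannot.

**Example 1 (Blurred position).** A car occupies one of $\ell$ cells on a roundabout. A camera reports the cell plus an offset that is uniform on $\{0,\dots,w-1\}$, modulo $\ell$, where $w\le\ell$. EG's bound is $\log w$, and their proxy can incur this error. The optimal worst-case error is $\log\gcd(w,\ell)$, and both of our proxies achieve it.

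**Main tasks, approach and contributions:** We treat action-effect inference and imitation as prediction problems over the set of all models compatible with the recordings.

- We find the *exact minimax error* for every sensor (Proposition 1). It is strictly below EG's constant for every informative finite sensor with full support.
- We *strengthen EG's mutual-information bound*, using a proxy computed by one convex program (Proposition 2). For random sensors, this proxy can have bounded error while that of the average-based proxy diverges (Proposition 6).
- We prove that the two guarantees are *incompatible* in general (Proposition 3), and we give a *sample-level* guarantee (Proposition 4).
- We bound the *imitation regret with three different sensors* (Proposition 5), a case for which EG propose a policy without a bound.

All proofs are in the supplement at the end.

## 2 Related work

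The closest work is EG. We know of no later improvement of their bounds for a general known sensor.

Under rank or completeness conditions, causal effects can be *identified* from noisy measurements of a confounder (Kuroki and Pearl 2014; Miao, Geng, and Tchetgen Tchetgen 2018; Vollmer, Pfister, and Weichwald 2026). Bo and Ghassami (2026) study imitation under measurement error. Finkelstein et al. (2020) derive partial-identification bounds for discrete mismeasured data. We impose no invertibility condition, and ask for the best single conditional distribution to report.

Our constant comes from *perfect privacy* (Asoodeh et al. 2015; Calmon et al. 2017; Rassouli and Gündüz 2021). It is the utility $g_0$ of that literature, maximized over the input distribution. The estimates (2) below are known there, and Coban, Shkel, and Telatar (2026) characterize when $g_0$ reaches the conditional entropy. Our contribution is to identify this quantity as the minimax transfer error. Lemma 2 adapts the extreme-point argument of Rassouli and Gündüz. It extends the known bound of mutual information by log-rank (see, e.g., Lavi 2026) to a comparison of two laws.

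We also use ideas from *minimax prediction*. Lemma 1 is a variant of the redundancy–capacity theorem (see Haussler 1997, and Bondaschi and Gastpar 2026 for a conditional form). Our second proxy follows the maximum-entropy principle (Grünwald and Dawid 2004; Farnia and Tse 2016), which Mazuelas and Pérez (2019) already applied to data seen through a known channel. What we add are its error bounds in terms of the sensor. Proposition 5 uses the optimality condition for reverse information projections (Li 1999).

## 3 Background

**Conventions:** Logarithms are natural, and $D$, $H$, $I$ denote KL divergence, entropy and mutual information. Variables have standard Borel ranges, and laws have densities with respect to fixed $\sigma$-finite product measures. Full support is not required. The *finite case* is that in which all ranges are finite.

For a law $P$ of a pair $(S,T)$ and a conditional density $q$, put
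$$L(P,q)=\mathbb E_P\log\frac{p(T|S)}{q(T|S)}.$$
Suppose that a finitely valued index $\Theta$ is drawn, and then $(S,T)\sim P_\Theta$. With $\bar P$ the mixture law, we have the standard identity
$$\mathbb E\,L(P_\Theta,q)=I(\Theta;T|S)+L(\bar P,q).\tag{1}$$

**Sensors:** A sensor is a Markov kernel $K$ from $X$ to $Y$. Its *nullity* $d\le\infty$ is the dimension of $\ker K$, the space of integrable signed densities $v$ with $Kv=0$. Every such $v$ has integral zero. Define
$$C(K)=\sup\{I(U;X):\ U\text{ finitely valued},\ U - X - Y\text{ Markov},\ U\text{ independent of }Y\}.$$
The supremum includes the law of $X$. Equivalently, it runs over weights $w_u$ and state densities $\mu_u$ that all have the same image $K\mu_u$.

For a finite sensor with $\ell$ states, let $\bar H(K)=\max_{P(X)}H(X|Y)$. Then $d=\ell-\operatorname{rank}K$, and
$$\log\frac{\ell}{\operatorname{rank}K}\le C(K)\le\min\{\bar H(K),\ \log(1+d)\}.\tag{2}$$

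## 4 Setting and problem formulation

### 4.1 General model

We use EG's model. The demonstrator sees an observation $Y_D$ of the state $X$ and chooses an action $A$. The outcome $Z$ follows a mechanism $p(z|x,a)$ shared by the source and target domains. We record $(Y,A,Z)$, where $Y=Y_S$ is produced from $X$ by a known sensor $K$, independently of everything else given $X$. The target agent sees $Y_T$ through a known sensor $K_T$.

The demonstrator's sensor is unrestricted, so every law $P$ of $(X,A,Z)$ is possible (take $Y_D=X$). Write $KP$ for the induced law of $(Y,A,Z)$. Given the observed law $O$, the *compatible* laws form the convex set
$$\mathcal F(O)=\{P:KP=O\}.$$

### 4.2 Problem formulation

**Task 1 (Action-effect).** As in EG's Proposition 2, let $Y_T=X$. From $O$ and $K$, find $q(z|x,a)$ with small error $L(P,q)$, where $S=(X,A)$ and $T=Z$.

Put $J(P)=I_P(X;Z|A,Y)$. For the proxy $\tilde p(z|x,a)=\int O(z|y,a)\,K(dy|x)$, EG prove
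$$L(P,\tilde p)\le J(P)\le\bar H(K),\tag{3}$$
where the last inequality is for the discrete case. The best worst-case guarantee available to any method is
$$R(K)=\sup_O\ \inf_q\ \sup_{P\in\mathcal F(O)}L(P,q),$$
with $O$ ranging over laws for which $\mathcal F(O)\neq\emptyset$. We write $R_k(K)$ when $Z$ has $k$ values.

**Task 2 (Imitation).** From $O$, $K$ and $K_T$, find a policy $\pi(a|y_T)$ that imitates the demonstrator almost as well as the best policy chosen with knowledge of $P$.

## 5 Basic steps addressing both tasks

The first lemma turns information inequalities into proxies.

**Lemma 1.** Let $\mathcal P$ be a family of laws of $(S,T)$, and let $f:\mathcal P\to[0,\infty]$. Suppose that $I(\Theta;T|S)\le\mathbb E f(P_\Theta)$ for every finitely supported prior on $\mathcal P$. Then some conditional density $q$ satisfies $L(P,q)\le f(P)$ for all $P\in\mathcal P$.

The second shows that the recordings nearly determine the mutual information between state and outcome whenever the nullity is small, however noisy the sensor is.

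**Lemma 2.** If two laws $P,P'$ of $(X,Z)$ induce the same law of $(Y,Z)$, then
$$I_P(X;Z)\le I_{P'}(X;Z)+\log(1+d).$$

The third supplies one surrogate for all compatible laws.

**Lemma 3.** For every $O$ there is a law $Q$ of $(X,A,Z)$ with $D(P\|Q)\le C(K)$ for all $P\in\mathcal F(O)$.

We call $Q$ a *center*. In the finite case it can be computed as follows.

1. For each $(a,z)$ with $O(a,z)>0$, list the corners of $\{\mu\ge0:K\mu=O(\cdot|a,z)\}$, for instance by EG's Algorithm 1.
2. Regard these corners as the output laws of a channel, and let $c(\cdot|a,z)$ be its capacity-achieving output law.
3. Set $Q(x,a,z)=O(a,z)\,c(x|a,z)$.

## 6 Approach to the action-effect task

### 6.1 The exact minimax error

Define the *center proxy* by $q^{\rm c}(z|x,a)=Q(z|x,a)$. Our main result is that its guarantee is optimal for each sensor individually.

**Proposition 1.** Let $K$ be any sensor.

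(a) For all ranges of $A$ and $Z$, and all $P\in\mathcal F(O)$,
$$L(P,q^{\rm c})\le C(K).$$

(b) We have $\lim_{k\to\infty}R_k(K)=C(K)$. If $d<\infty$, then
$$C(K)-\log(1+d/k)\le R_k(K)\le C(K).$$
If $Z$ has a countably infinite or Euclidean range, then $R(K)=C(K)$.

(c) If $K$ is finite with positive entries, and $K(\cdot|x)$ is not the same for all $x$, then $C(K)<\bar H(K)$.

### 6.2 A stronger mutual-information bound

Let $J_*=\inf_{P'\in\mathcal F(O)}J(P')$, which is determined by $O$ and $K$. If $J_*=\infty$, the first inequality in (3) is vacuous, so we assume $J_*<\infty$.

**Proposition 2.** There is a proxy $q^{\rm e}$, depending only on $O$ and $K$, such that
$$L(P,q^{\rm e})\le J(P)-J_*\qquad\text{for all }P\in\mathcal F(O).\tag{4}$$
If $I(Y;Z|A)<\infty$, as always holds in the finite case, then
$$J(P)-J_*\le\min\{J(P),\ \log(1+d)\}.$$
In the finite case, consider the convex program
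$$\inf_\lambda\ \sum_{y,a,z}O(y,a,z)\lambda(y,a,z)\quad\text{subject to}\quad\sum_z e^{-\sum_yK(y|x)\lambda(y,a,z)}\le1\ \text{ for all }x,a.\tag{5}$$
If $\lambda$ is feasible and within $\delta$ of the infimum, then $q(z|x,a)\propto e^{-\sum_yK(y|x)\lambda(y,a,z)}$ satisfies (4) up to an additive $\delta$.

We call $q^{\rm e}$ the *entropy proxy*, since (5) is dual to maximizing $H(Z|X,A)$ over $\mathcal F(O)$. The program has polynomial size and needs no enumeration of corners.

### 6.3 The trade-off between the two guarantees

One would like a single proxy that keeps the first inequality of (3) and attains $C(K)$. This is impossible, even up to a constant factor.

**Proposition 3.** (a) For $\eta>0$, the mixture $q=e^{-\eta}q^{\rm e}+(1-e^{-\eta})q^{\rm c}$ satisfies
$$L(P,q)\le\min\{J(P)-J_*+\eta,\ \ C(K)+\log(1+1/\eta)\}\qquad\text{on }\mathcal F(O).$$

(b) Let $0<\varepsilon<1/2$, and let $d\ge1/\varepsilon$ be an integer. There are a finite sensor of nullity $d$ with $C(K)\le\log(1+1/\varepsilon)$, and an observed law $O$, with the following property. If $\eta\ge0$ and $L(P,q)\le J(P)+\eta$ on $\mathcal F(O)$, then
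$$\sup_{P\in\mathcal F(O)}L(P,q)\ge(1-2\varepsilon)\log\frac1{2/d+4\eta}.$$

Thus the coefficient of $\log(1/\eta)$ in (a) cannot be reduced.

Now take $\eta=0$, $d\ge8$ and $\varepsilon=1/\log d$. Every proxy that obeys EG's first inequality then has worst-case error at least $\log d-3$, although $C(K)\le\log(1+\log d)$. On these sensors, $q^{\rm e}$ is optimal among such proxies up to an additive constant.

### 6.4 Sample-level guarantee

The constant $C(K)$ vanishes for every invertible sensor, however ill-conditioned. To account for estimation error, define for $\beta\ge1$
$$C_\beta(K)=\sup_{U - X - Y}\big[I(U;X)-\beta I(U;Y)\big].$$
The next result shows that EG's constant and the optimal constant are the two ends of this family.

**Proposition 4.** Consider the finite case.

(a) We have $C_1=\bar H$. For a constant $h$ depending only on $K$,
$$C\le C_\beta\le C+\frac{1+h^2\log^2(\ell\beta)/8}{\beta}.$$

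(b) For every positive law $\hat O$ of $(Y,A,Z)$ there is a law $\hat Q$ such that, for all $P$,
$$D(P\|\hat Q)\le C_\beta+\beta D(KP\|\hat O).$$

(c) Let $(Y,A,Z)$ have $M$ possible values, and let $\hat O$ be the add-one estimate from $n$ independent recordings. Then $\hat q=\hat Q(z|x,a)$ satisfies
$$\mathbb E\,L(P,\hat q)\le\mathbb E\,D(P\|\hat Q)\le C_\beta+\beta M/n.$$
For $n\ge3$ and $\beta=\sqrt n\log n$, this is at most $C(K)+c\log n/\sqrt n$, where $c$ depends only on $K$ and $M$.

## 7 Approach to the imitation task

**Shared sensor:** EG's Proposition 4 assumes that $K'=P_S(Y_S|Y_D)$ is known, and bounds the error in the demonstrator's policy by $I(A;Y_D|Y_S)$. Since $A - Y_D - Y_S$ is a Markov chain, this is Task 1 with state $Y_D$, outcome $A$, sensor $K'$ and no action variable. Propositions 1–4 therefore apply unchanged, and the optimal constant is $C(K')$.

**Three different sensors:** We now work in the finite case and assume nothing about $Y_D$. A policy $\pi$ induces the behavior $b_\pi(a|x)=\sum_tK_T(t|x)\pi(a|t)$. Because the outcome mechanism is shared, the divergence between the two behaviors, averaged over source states, is
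$$\mathcal D(P,\pi):=D\big(P_S(A,Z|X)\,\|\,P_T(A,Z|X)\big)=\mathbb E_P\log\frac{p(A|X)}{b_\pi(A|X)}.$$
Let $\pi^{\rm c}$ maximize the concave function $\mathbb E_Q\log b_\pi(A|X)$, where $Q$ is a center.

**Proposition 5.** For every target sensor and all $P\in\mathcal F(O)$,
$$\mathcal D(P,\pi^{\rm c})\le\min_\pi\mathcal D(P,\pi)+C(K).$$
For each $K$, no method achieves a smaller constant for all target sensors and finite action ranges. With $\hat Q$ from Proposition 4(c) in place of $Q$, the bound holds in expectation with $C_\beta+\beta M/n$ in place of $C(K)$.

**Remark 1.** We order the arguments of the divergence as in EG's Propositions 2 and 4. Their imitation objective uses the opposite order. For that order, no method has a finite worst-case regret bound valid for all target sensors once $d\ge1$ (Supplement H).

## 8 Comparison on random sensors

We compare the proxies analytically, without numerical experiments.

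**Setup:** Each of $\ell$ states has $m\le\ell$ binary features, given by a matrix $\Sigma\in\{\pm1\}^{m\times\ell}$ of independent fair signs. The sensor picks a uniform index $i$ and reports $Y=(i,\Sigma_{iX})$. The learner knows $\Sigma$.

**Proposition 6.** There are absolute constants $c_1,c_2>0$ such that, with probability at least $1-e^{-c_1m}$,
$$\log\frac\ell{m+1}\le C(K)\le\sup_PL(P,q^{\rm e})\le\log\Big(1+c_2\frac\ell m\log\frac{e\ell}m\Big).$$
The supremum is over all laws with finite ranges, and $q^{\rm e}$ is formed from $KP$. In contrast, for every $\Sigma$ some $P$ has $L(P,\tilde p)\ge\log(\ell/2)$.

**Outcome:** The entropy proxy is minimax up to an additive $\log\log(e\ell/m)$ plus a constant. When $m$ is proportional to $\ell$, its worst-case error stays bounded, whereas that of the average-based proxy grows like $\log\ell$.

## 9 Conclusions

The unavoidable KL error of transfer through a known sensor $K$ is $C(K)$. EG's mutual-information bound can also be strengthened, but keeping it can cost an unbounded factor in the worst case.

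Like (3), our bounds weight states and actions by the source law. They improve the guarantees, and do not assert a smaller error at every individual law. We leave open whether $C(K)$ can be attained in polynomial time for every finite sensor, and whether the rate in Proposition 4 is optimal.

## Supplement: proofs

We repeatedly use two consequences of Jensen's inequality. With $H_2$ the binary entropy, $\tau\in[0,1]$ and $\rho>0$,
$$D(\mu\|\nu)\le\log\int\frac{\mu^2}{\nu},\qquad H_2(\tau)+\tau\log\rho\le\log(1+\rho).\tag{6}$$

### A. Proof of Lemma 1

Discard the laws with $f(P)=\infty$.

*Finite subfamilies.* Fix $P_1,\dots,P_j$ and $\epsilon>0$. Let $B\subseteq\mathbb R^j$ consist of the vectors $b$ for which some $q$ has $L(P_i,q)\le b_i$ for all $i$. This set is convex and closed under increasing coordinates.

For a prior $w$, let $q_w$ be the conditional density of $\sum_iw_iP_i$. Let $q_0$ be the one for the uniform prior. By (1), all $L(P_i,q_0)$ are finite, so $B\neq\emptyset$.

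Suppose that $(f(P_i)+\epsilon)_i\notin B$. Separation gives a probability vector $w$ with
$$\sum_iw_ib_i\ge\sum_iw_if(P_i)+\epsilon\qquad\text{for all }b\in B.$$
The density $q=(1-\delta)q_w+\delta q_0$ has finite losses. By (1) and the hypothesis,
$$\sum_iw_iL(P_i,q)\le\sum_iw_if(P_i)-\log(1-\delta),$$
which is a contradiction for small $\delta>0$. So any finitely many of the required inequalities can be met up to $\epsilon$.

*Compactness.* Replace the reference measure of $S$ by an equivalent probability measure. Let $G$ be the set of $g\ge0$ in $L^2$ with $\int g(s,t)^2\,dt\le1$ for almost every $s$. It is convex, bounded and, by Fatou's lemma, closed. Hence it is weakly compact.

For $g\in G$ put $r=g(S,T)^2/p(T|S)$. Then $\mathbb E_Pr\le1$ and $(\log r)_+^2\le r$, so the variables $(\log r)_+$ are uniformly $P$-integrable over $G$. The map
$$g\mapsto L(P,g^2)=-\mathbb E_P\log r$$
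is therefore well defined, and it is convex. It is also lower semicontinuous in norm: pass to an almost everywhere convergent subsequence, and use uniform integrability for $(\log r)_+$ and Fatou's lemma for $(\log r)_-$.

The sets $\{g\in G:L(P,g^2)\le f(P)+\epsilon\}$, indexed by $P$ and $\epsilon>0$, are thus weakly closed. By the first step they have the finite intersection property. Take $g$ in their intersection, and add the missing mass to $g^2$ to obtain a conditional density. This increases no loss. ∎

### B. Proof of Lemma 2

Assume $d<\infty$. We construct an auxiliary sensor whose joint law with $Z$ is identified, and each of whose outputs leaves at most $d+1$ possibilities.

Let $\hat X$ be a quantization of $X$ with $j$ values, and let $N\subseteq\mathbb R^j$ be the image of $\ker K$ under the quantization. Then $\dim N\le d$, and the all-ones vector $\mathbf 1$ lies in the pointed polyhedral cone $N^\perp\cap\mathbb R_+^j$.

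A vector $g$ on an extreme ray of this cone has at most $d+1$ nonzero entries. Otherwise the vectors of $N^\perp$ supported in $\operatorname{supp}g$ would form a space of dimension at least two. We could then perturb $g$ in two opposite directions, not parallel to $g$, within the cone.

Write $\mathbf 1=\sum_wg_w$ as a finite sum of such vectors, and generate $W$ by
$$\Pr(W=w\mid X,Z)=g_w(\hat X).$$
Then $H(\hat X|W)\le\log(1+d)$.

For almost every $z$, the difference $p(\cdot,z)-p'(\cdot,z)$ lies in $\ker K$. Since $g_w\in N^\perp$, the pair $(W,Z)$ has the same law under $P$ and $P'$. By the chain rule and data processing,
$$I_P(\hat X;Z)\le I(W;Z)+H_P(\hat X|W)\le I_{P'}(X;Z)+\log(1+d).$$
Take the supremum over quantizations. ∎

### C. Proof of Lemma 3

Under a finitely supported prior on $\mathcal F(O)$, the index $\Theta$ is independent of $(Y,A,Z)$. Conditionally on almost every $(a,z)$, it is therefore independent of $Y$, and $\Theta - X - Y$ is a Markov chain with sensor $K$. Hence $I(\Theta;X|A,Z)\le C(K)$.

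Apply Lemma 1 with $S=(A,Z)$, $T=X$ and $f=C(K)$ to obtain $c(x|a,z)$. Put $Q=O(a,z)c(x|a,z)$. All compatible laws share their $(A,Z)$-marginal with $Q$, so $D(P\|Q)\le C(K)$.

For the finite construction, each channel in step 2 has capacity at most $C(K)$, because its corners have the same image under $K$. The divergence of each corner from the capacity-achieving output law is at most the capacity. By convexity this extends to the whole polytope. ∎

### D. Proofs of Proposition 1, (2) and Example 1

*Part (a).* The chain rule gives $L(P,q^{\rm c})\le D(P\|Q)$.

*Part (b).* Fix $j$ weights $w_u>0$ and densities $\mu_u$ with a common image under $K$. Put
$$\bar\mu=\sum_uw_u\mu_u,\qquad\chi=\sum_uw_u\int\frac{(\mu_u-\bar\mu)^2}{\bar\mu}.$$
The operator
$$\phi\mapsto\mathbb E[\phi(U)|X]-\mathbb E\phi(U)=\sum_uw_u\phi(u)\frac{\mu_u-\bar\mu}{\bar\mu}$$
is a contraction from $L^2(w)$ to $L^2(\bar\mu)$, and its squared Hilbert–Schmidt norm is $\chi$. Its rank is at most $\min\{d,j\}$, since $\mu_u-\bar\mu\in\ker K$. Hence
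$$\chi\le\min\{d,j\}.\tag{7}$$

Let $\Theta=(U_1,\dots,U_k)$ have independent coordinates with law $w$. Under $P_\Theta$, let $Z$ be uniform on $\{1,\dots,k\}$, and let $X\sim\mu_{U_z}$ given $Z=z$. Let $A$ be independent of both, with a fixed law. All the $P_\Theta$ induce the same observed law.

By (1), every proxy has average error at least
$$I(\Theta;Z|X)=I(\Theta;X,Z)-I(\Theta;X)=I(U;X)-I(\Theta;X).$$
By (6), Jensen's inequality and the independence of the $U_z$,
$$I(\Theta;X)=\mathbb E\,D\Big(\frac1k\sum_z\mu_{U_z}\,\Big\|\,\bar\mu\Big)\le\log(1+\chi/k).$$
Therefore
$$R_k\ge I(U;X)-\log\big(1+\min\{d,j\}/k\big).$$
For $d<\infty$, take the supremum over $(w_u,\mu_u)$. For the limit statement, first let $k\to\infty$ and then take the supremum. Part (a) gives the upper bounds.

For a countably infinite or Euclidean range, replace the $k$ outcome values by $k$ fixed densities with disjoint supports. This leaves $I(\Theta;Z|X)$ unchanged, and $k$ is arbitrary.

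The lower bound also holds if $P$ is required to have full support. Mix every $\mu_u$ with the same small multiple of a positive density, and use the continuity of $I(U;X)$ in total variation for finite $U$.

*The estimates (2).* By (6) and (7), $I(U;X)\le\log(1+\chi)\le\log(1+d)$. For admissible $U$ we also have
$$I(U;X)=I(U;X|Y)=H(X|Y)-H(X|U,Y)\le\bar H(K).\tag{8}$$
For the lower bound, write the uniform law $\bar\mu$ as a mixture of corners of $\{\mu\ge0:K\mu=K\bar\mu\}$. Each corner has at most $\operatorname{rank}K$ nonzero entries, so $I(U;X)\ge\log\ell-\log\operatorname{rank}K$.

*Part (c).* By Carathéodory's theorem, $\ell+1$ values of $U$ suffice to preserve $\bar\mu$ and $H(X|U)$. So the supremum defining $C(K)$ is attained.

Suppose it equals $\bar H(K)$. By (8), the law of $X$ maximizes $H(X|Y)$, and $H(X|U,Y)=0$. Since $K$ is positive, $I(X;Y)$ is Lipschitz in the law of $X$, whereas $H(X)$ has infinite inward derivative at the boundary of the simplex. The maximizing law therefore has full support.

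Positivity of $K$ and $H(X|U,Y)=0$ force every $\mu_u$ of positive weight to be a point mass. All states occur among these point masses, and all have the same image under $K$. This contradicts the hypothesis.

*Example 1.* Let $g=\gcd(w,\ell)$. The sensor is circulant, with eigenvalues $w^{-1}\sum_{i<w}\omega^i$ for $\omega^\ell=1$. Exactly $g-1$ of them vanish, so $d=g-1$. Both proxies therefore have error at most $\log g$, by (2) and Propositions 1 and 2.

For uniform $X$, the variable $U=X\bmod g$ is independent of $Y$. Hence $C(K)=\log g$.

Each reading leaves $w$ possible states, so $\bar H\le\log w$. For uniform $Z=X$ and constant $A$, we have $\tilde p(x|x)=1/w$. The average-based proxy thus has error $\log w$, and $\bar H=\log w$ by (3). ∎

### E. Proof of Proposition 2

Take a finitely supported prior on $\mathcal F(O)$, and expand $I(\Theta,X;Z|A,Y)$ in two ways:
$$I(\Theta;Z|A,Y)+\mathbb EJ(P_\Theta)=J(\bar P)+I(\Theta;Z|X,A,Y).$$
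The first term vanishes, because $\Theta$ is independent of $(Y,A,Z)$. The last term equals $I(\Theta;Z|X,A)$, because $Y$ is independent of $(\Theta,A,Z)$ given $X$. Since $\bar P\in\mathcal F(O)$,
$$I(\Theta;Z|X,A)\le\mathbb EJ(P_\Theta)-J_*.$$
Lemma 1 with $f=J-J_*$ gives (4).

For $P,P'\in\mathcal F(O)$, apply Lemma 2 conditionally on $A=a$ and average over the common law of $A$. We have $I_P(X;Z|A)=I(Y;Z|A)+J(P)$, and likewise for $P'$. Cancelling the finite term $I(Y;Z|A)$ gives $J(P)\le J(P')+\log(1+d)$. Take the infimum over $P'$.

In the finite case, let $H^*=\max_{P\in\mathcal F(O)}H_P(Z|X,A)$. Then $J(P)-J_*=H^*-H_P(Z|X,A)$. So (4) says that
$$\mathbb E_P[-\log q^{\rm e}]\le H^*\qquad\text{on }\mathcal F(O).$$
For feasible $\lambda$, normalization only increases the exponentials in (5). The resulting $q$ thus has $\mathbb E_P[-\log q]\le\sum O\lambda$ on $\mathcal F(O)$. It remains to show that the infimum in (5) is at most $H^*$.

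Let $q_\gamma$ be the mixture of $q^{\rm e}$ with weight $\gamma\in(0,1)$ on the uniform law. The linear program $\max_{P\in\mathcal F(O)}\mathbb E_P[-\log q_\gamma]$ has finite coefficients and value at most $H^*-\log(1-\gamma)$. Linear programming duality gives a $\lambda$ with that objective value and
$$\sum_yK(y|x)\lambda(y,a,z)\ge-\log q_\gamma(z|x,a)\qquad\text{for all }x,a,z.$$
This $\lambda$ is feasible for (5). Let $\gamma\to0$. ∎

### F. Proof of Proposition 3

*Part (a).* Bound the mixture below by each of its two components, and use $1/(1-e^{-\eta})\le1+1/\eta$.

*Part (b): the sensor.* Take states $x_i,x_i',x_i''$ and readings $y_i,y_i'$, for $1\le i\le d$. Let $\sigma$ be uniform on $\{x_1,\dots,x_d\}$, and put
$$\nu_i=(1-\varepsilon)\sigma+\varepsilon\delta_{x_i'},\qquad\mu_i=(1-2\varepsilon)\delta_{x_i}+2\varepsilon\delta_{x_i''}.$$
State $x_i$ emits a uniform element of $\{y_j:j\neq i\}$, and state $x_i'$ emits $y_i'$. Define $K(\cdot|x_i'')$ by the equation $K\mu_i=K\nu_i$. Its entries sum to one. They are nonnegative because $\varepsilon d\ge1$ implies
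$$\frac{1-2\varepsilon}{d-1}\le\frac{1-\varepsilon}d.$$
The output laws of the $2d$ states $x_i,x_i'$ are linearly independent. So the nullity is $d$, and the vectors $\mu_i-\nu_i$ form a basis of $\ker K$.

*The bound on $C(K)$.* Fix a state law $\alpha$. Any law $\mu$ with $K\mu=K\alpha$ has the form $\alpha+\sum_it_i(\mu_i-\nu_i)$. Nonnegativity at $x_i''$ and $x_i'$ gives
$$-\frac{\alpha(x_i'')}{2\varepsilon}\le t_i\le\frac{\alpha(x_i')}{\varepsilon}.$$
Hence, coordinatewise,
$$\mu\le\alpha+\sum_i\Big(\frac{\alpha(x_i')}{\varepsilon}\mu_i+\frac{\alpha(x_i'')}{2\varepsilon}\nu_i\Big).$$
The right side does not depend on $\mu$ and has mass at most $1+1/\varepsilon$. Its normalization $r$ therefore satisfies $D(\mu\|r)\le\log(1+1/\varepsilon)$ for all these $\mu$. Since $I(U;X)\le\mathbb E\,D(\mu_U\|r)$, the bound on $C(K)$ follows.

*Two compatible laws.* Let $A$ be constant and $Z$ uniform on $\{1,\dots,d\}$. Given $Z=i$, let $X\sim\nu_i$ under $P_0$ and $X\sim\mu_i$ under $P_1$. Both laws induce the same $O$.

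Under $P_0$, the variables $X$ and $Z$ are independent given $Y=y_j$, and constant given $Y=y_j'$. Thus $J(P_0)=0$, and the hypothesis gives $L(P_0,q)\le\eta$.

Put $s=d^{-1}\sum_iq(i|x_i)$. The law $P_0(\cdot|x_i)$ is uniform. Data processing, convexity and the inequality $D(\mu\|\nu)\ge\sum(\sqrt\mu-\sqrt\nu)^2$ give
$$\eta\ge(1-\varepsilon)\,D\big(\mathrm{Ber}(1/d)\,\|\,\mathrm{Ber}(s)\big)\ge\tfrac12\big(\sqrt s-d^{-1/2}\big)^2.$$
Hence $s\le2/d+4\eta$.

Under $P_1$, the state determines $Z$. By Jensen's inequality,
$$L(P_1,q)\ge\frac{1-2\varepsilon}d\sum_i\log\frac1{q(i|x_i)}\ge(1-2\varepsilon)\log\frac1s.\qquad∎$$

### G. Proof of Proposition 4

*Part (a).* We have $I(U;X)-I(U;Y)=I(U;X|Y)\le H(X|Y)$, with equality for $U=X$. So $C_1=\bar H$. The inequality $C\le C_\beta$ is immediate.

Hoffman's (1952) error bound for linear systems gives a constant $h>0$, depending only on $K$, with the following property. For all state laws $\mu,\bar\mu$ there is a law $\mu'$ with
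$$K\mu'=K\bar\mu,\qquad\mathrm{TV}(\mu,\mu')\le h\,\mathrm{TV}(K\mu,K\bar\mu).$$

Given $(U,X)$, apply this to each conditional law $\mu_u$, with $\bar\mu$ the law of $X$. Given $U=u$, couple $X$ maximally with $X'\sim\mu_u'$. Then $I(U;X')\le C$. By the inequalities of Pinsker and Jensen, $\tau=\Pr(X\neq X')$ satisfies $I(U;Y)\ge2\tau^2/h^2$.

Fano's inequality and (6) with $\rho=1/\beta$ give
$$I(U;X)\le C+H(X|X')\le C+H_2(\tau)+\tau\log\ell\le C+\frac1\beta+\tau\log(\ell\beta).$$
Subtract $2\beta\tau^2/h^2$ and maximize over $\tau$.

*Part (b).* Put $V=(A,Z)$. For any finitely supported prior, apply the definition of $C_\beta$ conditionally on $V$. Since $\beta\ge1$,
$$
\begin{aligned}
I(\Theta;X,V)&\le I(\Theta;V)+C_\beta+\beta I(\Theta;Y|V)\\
&\le C_\beta+\beta I(\Theta;Y,V)\\
&\le C_\beta+\beta\,\mathbb E\,D(KP_\Theta\|\hat O).
\end{aligned}
$$
Apply Lemma 1 with $S$ constant and $T=(X,V)$.

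*Part (c).* With cell counts $N_j$, the estimate is $\hat O_j=(N_j+1)/(n+M)$. For $O_j>0$, the binomial law gives $\mathbb E[1/(N_j+1)]\le1/((n+1)O_j)$. By (6) and Jensen's inequality,
$$\mathbb E\,D(O\|\hat O)\le\log\frac{n+M}{n+1}\le\frac Mn.$$
Combine this with (a), (b) and the chain rule. ∎

### H. Proofs of Proposition 5 and Remark 1

The maximum defining $\pi^{\rm c}$ is attained by upper semicontinuity. It is finite because the uniform policy has a finite value. So $b=b_{\pi^{\rm c}}$ is positive on the support of $Q$, which contains that of $P$.

Differentiating along the segment from $\pi^{\rm c}$ to any policy $\pi$ gives $\mathbb E_Q[b_\pi/b]\le1$. By Jensen's inequality,
$$\mathcal D(P,\pi^{\rm c})-\mathcal D(P,\pi)-D(P\|Q)=\mathbb E_P\log\frac{b_\pi\,Q}{b\,P}\le\log\mathbb E_Q\frac{b_\pi}b\le0.$$
Lemma 3 gives the population bound. The same argument with $\hat Q$, followed by Proposition 4(c), gives the sample bound.

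For optimality, take $Y_T=Y_D=X$ and $Z$ constant. Then $\min_\pi\mathcal D(P,\pi)=0$, and the problem is Task 1 with $A$ as the outcome. Apply Proposition 1(b).

For Remark 1, keep $Y_T=Y_D=X$ and $Z$ constant. Let $v_+,v_-$ be the normalized positive and negative parts of a nonzero element of $\ker K$. Let $A$ be a fair bit, and let the two conditional laws of $X$ be
$$(1-\epsilon)v_++\epsilon v_-\qquad\text{and}\qquad\epsilon v_++(1-\epsilon)v_-.$$
Exchanging them changes neither the observed law nor the law of $X$. At each state of positive probability, the two resulting demonstrator policies are $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$. The average of the two reversed divergences of any policy is at least $\frac12\log\frac1{4\epsilon}$, while a learner who knows $P$ achieves zero. Let $\epsilon\to0$. ∎

### I. Proof of Proposition 6

We use the Kashin–Garnaev–Gluskin estimate for sign matrices (Mendelson, Pajor, and Tomczak-Jaegermann 2005, Theorem A applied to the $\ell_1$ ball). There are absolute constants $c_1,c'>0$ such that, with probability at least $1-e^{-c_1m}$,
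$$\|v\|_2^2\le c'\,\frac{\log(e\ell/m)}m\,\|v\|_1^2\qquad\text{for all }v\in\ker\Sigma.$$
Work on this event, and put $\rho=4c'(\ell/m)\log(e\ell/m)$.

Here $\ker K=\{v:\Sigma v=0,\ \sum_xv(x)=0\}$, so $\operatorname{rank}K\le m+1$. The first inequality of the proposition follows from (2), and the second from Proposition 1(b).

For the third, by (4) and conditioning on $A$, it suffices to prove
$$I_P(X;Z)-I_{P'}(X;Z)\le\log(1+\rho)$$
whenever $P,P'$ induce the same law of $(Y,Z)$.

Split each law into the common part $\min(p,p')$, labelled $B=0$, and its remainder, labelled $B=1$. Let $\tau=\Pr(B=1)$. The law of $(B,Z)$ is the same under $P$ and $P'$, and so is the law of $(X,Z)$ given $B=0$. Put $\Gamma=I(B;Z)+(1-\tau)I(X;Z|B=0)$. The chain rule gives
$$I_P(X;Z)\le\Gamma+\tau I_P(X;Z|B=1),\qquad I_{P'}(X;Z)\ge\Gamma-H_2(\tau).$$

Under $P$, given $B=1$ and $Z=z$, the state has law $2\max(v,0)/\|v\|_1$, where $v=p(\cdot,z)-p'(\cdot,z)\in\ker K$. By (6), its divergence from the uniform law is at most
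$$\log\frac{4\ell\|v\|_2^2}{\|v\|_1^2}\le\log\rho.$$
Hence $I_P(X;Z|B=1)\le\log\rho$. The difference of the two mutual informations is thus at most $H_2(\tau)+\tau\log\rho\le\log(1+\rho)$. This proves the third inequality with $c_2=4c'$.

Finally, let $Z=X$ be uniform and $A$ constant. There are $2m$ readings and $K(y|x)\le1/m$, so
$$\sum_x\tilde p(x|x)=\sum_y\sum_xK(y|x)\,p(x|y)\le2.$$
Jensen's inequality gives $L(P,\tilde p)\ge\log(\ell/2)$. ∎
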